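\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{obs}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\mab}{\textsc{MAB}}
\newcommand{\KL}{\mathtt{KL}}
\newcommand{\arm}{\mathtt{arm}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title{A Counting Proof of the Regret Lower Bound\\ for Streaming Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Maiti, Patil and Khan that a single-pass bandit algorithm with room for only $m$ of its $n>m$ arms has expected regret $\Omega(T^{2/3}/m^{7/3})$. Our proof counts the arms that are out of memory at one fixed time. It quotes no other result, and its only analytic tool is the inequality $\ln y\le y-1$. It gives the stronger bound $T^{2/3}/(60m)$ for every horizon $T$, and it covers adversarial and random arrival orders at once. A few more lines recover the near-optimal bound $\Omega\big((n-m)(T/n)^{2/3}\big)$ for adversarial order.
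\end{abstract}

\section{Introduction}
\label{section:introduction}

In the Stochastic Multi-armed Bandit (\mab) problem, an algorithm makes $T$ pulls among $n$ arms with unknown reward distributions, and is compared with always pulling the best arm. When every arm is available at all times, regret of order $\sqrt{nT}$ is achievable and cannot be improved \citep{AUDIBERT2009,AUER2002}. In the streaming version, the arms are presented one after another and only $m<n$ of them fit in memory. \citet{LIAU2018} and \citet{CHAUDHURI2020} designed algorithms that go over the stream several times, and raised the question of lower bounds.

For a single pass, \citet{MAITI2020} answered it with their main theorem: the expected regret is $\Omega(T^{2/3}/m^{7/3})$ for every $m<n$. The conference version \citep{MAITI2021} gains a factor $n^{1/3}$. The original proof is the shortest earlier one that we know. It first reduces to algorithms that begin by storing $m$ arms, and studies the random time of the first discard on a table of rewards. It then separates two cases according to whether that time is likely to be early. In the early case it singles out the arm most likely to be discarded, and compares two instances by Pinsker's inequality, the chain rule for $\KL$-divergence, and an estimate of the divergence between two coins.

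Subsequent work has sharpened the bound. \citet{AGARWAL2022} and \citet{LI2023} treat several passes with sublinear memory. \citet{WANG2023} proves $\Omega(n^{1/3}T^{2/3})$ for $m\le n/20$, also in random order, by a reduction to a sample complexity theorem of \citet{ASSADI2022}. \citet{HE2024} determine the regret up to logarithmic factors for all $2\le m<n$ and large $T$. For one pass it is $(n-m)(T/n)^{2/3}$. Their analysis goes through the problem of \emph{best arm retention}, whose sample complexity is determined by \citet{CHEN2025} using $\KL$-divergence, and is applied to gap-dependent regret by \citet{YE2025}.

\subsection{Our Contribution}

\noindent{\bf A simpler proof:}
We look at the memory once, at a time fixed in advance. At least $n-m$ arms are missing from it. A missing arm that has not arrived yet might have been much better than the rest, and one that has been discarded might have been slightly better. Adding up these costs proves the theorem (Theorem~\ref{thm:main}).

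The cost of a discarded arm carries a likelihood ratio as its weight. A single ratio depends on the algorithm in a complicated way, but \emph{the product of all $n$ ratios does not depend on the algorithm at all}. This is enough to bound the total weight. The proof therefore needs no reduction to special algorithms, no stopping time, no case distinction, no selected arm, and no facts from information theory. Random-order arrival needs no separate argument.

\medskip
\noindent{\bf Dependence on $n$ and $m$:}
The same proof replaces $m^{7/3}$ by $m$. In Appendix~\ref{appendix:sharp} we derive from it the single-pass lower bounds of \citet{MAITI2021}, \citet{WANG2023} and \citet{HE2024}.

\medskip
\noindent{\bf Ideas taken from earlier work:}
The hard instances, and the conflict between reading late and discarding early, are due to \citet{MAITI2020}. Our argument is still a change of measure. Comparing $n$ biased instances with one fair instance and summing over the arms goes back to \citet{AUER2002}, and the product identity is a pointwise form of their summation. \citet{CHEN2025} also sum retention probabilities over all arms. Stopping at a fixed time is familiar from batched bandits \citep{GAO2019}. Inequality~\eqref{eq:key} below is of Fano type \citep[cf.][]{GERCHINOVITZ2020}, and the way we use $\ln y\le y-1$ is the elementary step behind the variational formula for $\KL$-divergence \citep[see, e.g.,][]{NGUYEN2010}. None of the results of these papers is used in our proofs.

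\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\ln$ for the natural logarithm, and $\mathbf 1\{\cdot\}$ for an indicator. An empty product equals $1$.

\section{Model and Problem Definition}
\label{section:model}

An instance is a stream $\arm_1,\dots,\arm_n$. Each pull of $\arm_j$ returns an independent reward in $[0,1]$ with mean $\mu_j$. The algorithm knows $n$, $m$ and $T$. It knows an arm only through its position in the stream and the rewards it has returned.

In each time step $t\in[T]$, the algorithm may read further arms and discard stored ones, never holding more than $m$. It then pulls a stored arm, denoted $\arm_{i_t}$. The algorithm is \emph{single-pass}: a discarded arm never returns. An arm that is skipped counts as discarded. We allow the algorithm to use a random seed, independent of the rewards, and to remember everything it has observed.

\begin{definition}[Cumulative Regret]
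Let $\mu^*=\max_j\mu_j$ and $R(T)=\sum_{t=1}^T(\mu^*-\mu_{i_t})$. For a fixed algorithm, $\Reg(\I)$ denotes the value of $\E[R(T)]$ on the instance $\I$.
\end{definition}

Under \emph{random-order arrival}, the arms are shuffled uniformly before the stream starts, and $\E[R(T)]$ also averages over the shuffle.

\section{Regret Minimization}
\label{section:regret}

Since $m\le m^{7/3}$, the following statement contains both the main theorem of \citet{MAITI2020} and its random-order version.

\begin{thm}
\label{thm:main}
Let $1\le m<n$ and $T\ge1$. For every single-pass algorithm, possibly randomized, that stores at most $m$ arms, there is an instance with $n$ arms on which
\[
\E[R(T)]\;\ge\;\frac{n-m}{30\,n}\,T^{2/3}\;\ge\;\frac{T^{2/3}}{60\,m}.
\]
The same holds under random-order arrival.
\end{thm}

\begin{proof}
Let $\epsilon\in(0,1/2]$ and an integer $0\le L\le T/2$ be parameters, to be chosen at the end. For each $j\in[n]$, take two instances with rewards in $\{0,1\}$, in which every arm other than $\arm_j$ has mean $1/2$:
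\[
\I_j:\ \ \mu_j=(1+\epsilon)/2,
\qquad\qquad
\J_j:\ \ \mu_j=1 .
\]
Let $\rho$ be the larger of $\frac1n\sum_j\Reg(\I_j)$ and $\frac1n\sum_j\Reg(\J_j)$. Some instance has expected regret at least $\rho$. Moreover, the two averages are the expected regrets of $\I_1$ and $\J_1$ under random-order arrival. So both claims follow from a lower bound on $\rho$.

Given $x\in\{-1,1\}^L$, answer the $t$-th pull of the algorithm with the reward $(1+x_t)/2$, whichever arm it pulls. Stop at the moment it makes pull $L+1\le T$. Let $U\subseteq[n]$ index the arms that are still unread and $D\subseteq[n]$ those already discarded. All other arms are in memory, so
\begin{equation}
\label{eq:count}
|U|+|D|\;\ge\; n-m .
\end{equation}
Let $\PP_0$ and $\E_0$ refer to a uniformly random $x$ together with the algorithm's seed, and put
\[
w_j=\prod_{t\le L:\ i_t=j}(1+\epsilon x_t)\;>\;0 .
\]
On $\I_j$, pull $t$ returns $(1+x_t)/2$ with probability $(1+\epsilon x_t)/2$ if $i_t=j$, and with probability $1/2$ otherwise. Hence, for each seed, the first $L$ rewards on $\I_j$ are those given by $x$ with probability $2^{-L}w_j$. Summing over $x$ shows that $\E_0[w_j]=1$.

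\begin{obs}[Unread arms]
\label{obs:unread}
$\Reg(\J_j)\ge\frac{L+1}{2}\,\PP_0[j\in U]$.
\end{obs}

Indeed, if $j\in U$, then the first $L+1$ pulls avoid $\arm_j$. On $\J_j$, such an $x$ has probability $2^{-L}$, and each of these pulls costs $1/2$.

\begin{obs}[Discarded arms]
\label{obs:discarded}
$\Reg(\I_j)\ge\frac{\epsilon T}{4}\,\E_0\big[w_j\mathbf 1\{j\in D\}\big]$.
\end{obs}

Indeed, if $j\in D$, then the last $T-L\ge T/2$ pulls avoid $\arm_j$. On $\I_j$, such an $x$ has probability $2^{-L}w_j$, and each of these pulls costs $\epsilon/2$.

It remains to show that the discarded arms carry enough weight. Each factor $1+\epsilon x_t$ occurs in exactly one $w_j$, so $\prod_j w_j=\prod_t(1+\epsilon x_t)$, whatever the algorithm does. Apply $\ln y\le y-1$ to $y=2w_j$ for $j\in D$ and to $y=w_j$ for $j\notin D$, and add:
\[
|D|\ln 2+\sum_{t=1}^L\ln(1+\epsilon x_t)\;\le\;\sum_{j\in D}w_j+\sum_{j=1}^n(w_j-1).
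\]
Now take $\E_0$. The last sum has mean zero, and
\[
-\E_0\big[\ln(1+\epsilon x_t)\big]=\frac12\ln\frac1{1-\epsilon^2}\le\frac{\epsilon^2}{2(1-\epsilon^2)}\le\epsilon^2 .
\]
Using $\ln2\ge1/2$, and then Observation~\ref{obs:discarded} summed over $j$, we get
\begin{equation}
\label{eq:key}
\E_0|D|\;\le\;2\,\E_0\Big[\sum_{j\in D}w_j\Big]+2\epsilon^2L\;\le\;\frac{8n\rho}{\epsilon T}+2\epsilon^2L .
\end{equation}

Choose $L=\lfloor\epsilon T\rfloor$. Observation~\ref{obs:unread} summed over $j$ gives $\E_0|U|\le 2n\rho/(\epsilon T)$. Together with \eqref{eq:count} and \eqref{eq:key}, this yields
\begin{equation}
\label{eq:final}
n-m\;\le\;\frac{10\,n\rho}{\epsilon T}+2\epsilon^3T .
\end{equation}
For $\epsilon=\frac12T^{-1/3}$ the last term is $1/4\le(n-m)/4$. Therefore $\rho\ge\frac3{80}\cdot\frac{n-m}{n}\,T^{2/3}$. The theorem follows because $\frac{3}{80}\ge\frac1{30}$ and $\frac{n-m}{n}\ge\frac1{m+1}\ge\frac1{2m}$.
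\end{proof}

\section{Conclusion}
\label{section:conclusion}

The $T^{2/3}$ lower bound for single-pass bandits can be read off from the memory at the single time $L\approx T^{2/3}$. At that time, a best arm with constant advantage costs about $L$ if it is unread. A best arm with advantage $L^{-1/2}$ costs about $TL^{-1/2}\approx L$ if it is discarded. The algorithm cannot guard against both possibilities for every arm.

Two questions are not addressed here. The first is whether one such count per pass gives an equally short proof of the multi-pass bounds of \citet{AGARWAL2022} and \citet{HE2024}. The second is whether the random-order bound of Theorem~\ref{thm:sharp}(b) below is tight when $n-m=o(n)$.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2022)]{AGARWAL2022}
Agarwal, A., Khanna, S., and Patil, P. (2022).
\newblock A sharp memory-regret trade-off for multi-pass streaming bandits.
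\newblock In {\em Conference on Learning Theory}. arXiv:2205.00984.

\bibitem[Assadi and Wang(2022)]{ASSADI2022}
Assadi, S. and Wang, C. (2022).
\newblock Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity.
\newblock In {\em Advances in Neural Information Processing Systems 35}.

\bibitem[Audibert and Bubeck(2009)]{AUDIBERT2009}
Audibert, J.-Y. and Bubeck, S. (2009).
\newblock Minimax policies for adversarial and stochastic bandits.
\newblock In {\em Conference on Learning Theory}.

\bibitem[Auer et~al.(2002)]{AUER2002}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002).
\newblock The nonstochastic multiarmed bandit problem.
\newblock {\em SIAM Journal on Computing}, 32(1):48--77.

\bibitem[Chaudhuri and Kalyanakrishnan(2020)]{CHAUDHURI2020}
Chaudhuri, A.~R. and Kalyanakrishnan, S. (2020).
\newblock Regret minimisation in multi-armed bandits using bounded arm memory.
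\newblock In {\em AAAI Conference on Artificial Intelligence}, pages 10085--10092.

\bibitem[Chen et~al.(2025)]{CHEN2025}
Chen, H., He, Y., and Zhang, C. (2025).
\newblock On the problem of best arm retention.
\newblock arXiv:2504.11866.

\bibitem[Gao et~al.(2019)]{GAO2019}
Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019).
\newblock Batched multi-armed bandits problem.
\newblock In {\em Advances in Neural Information Processing Systems 32}.

\bibitem[Gerchinovitz et~al.(2020)]{GERCHINOVITZ2020}
Gerchinovitz, S., M\'enard, P., and Stoltz, G. (2020).
\newblock Fano's inequality for random variables.
\newblock {\em Statistical Science}, 35(2):178--201.

\bibitem[He et~al.(2024)]{HE2024}
He, Y., Ye, Z., and Zhang, C. (2024).
\newblock Understanding memory-regret trade-off for streaming stochastic multi-armed bandits.
\newblock arXiv:2405.19752.

\bibitem[Li et~al.(2023)]{LI2023}
Li, S., Zhang, L., Wang, J., and Li, X.-Y. (2023).
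\newblock Tight memory-regret lower bounds for streaming bandits.
\newblock arXiv:2306.07903.

\bibitem[Liau et~al.(2018)]{LIAU2018}
Liau, D., Song, Z., Price, E., and Yang, G. (2018).
\newblock Stochastic multi-armed bandits in constant space.
\newblock In {\em International Conference on Artificial Intelligence and Statistics}, pages 386--394.

\bibitem[Maiti et~al.(2020)]{MAITI2020}
Maiti, A., Patil, V., and Khan, A. (2020).
\newblock Streaming algorithms for stochastic multi-armed bandits.
\newblock arXiv:2012.05142.

\bibitem[Maiti et~al.(2021)]{MAITI2021}
Maiti, A., Patil, V., and Khan, A. (2021).
\newblock Multi-armed bandits with bounded arm-memory: Near-optimal guarantees for best-arm identification and regret minimization.
\newblock In {\em Advances in Neural Information Processing Systems 34}.

\bibitem[Nguyen et~al.(2010)]{NGUYEN2010}
Nguyen, X., Wainwright, M.~J., and Jordan, M.~I. (2010).
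\newblock Estimating divergence functionals and the likelihood ratio by convex risk minimization.
\newblock {\em IEEE Transactions on Information Theory}, 56(11):5847--5861.

\bibitem[Wang(2023)]{WANG2023}
Wang, C. (2023).
\newblock Tight regret bounds for single-pass streaming multi-armed bandits.
\newblock In {\em International Conference on Machine Learning}. arXiv:2306.02208.

\bibitem[Ye et~al.(2025)]{YE2025}
Ye, Z., Zhang, C., and Zhao, J. (2025).
\newblock Tight gap-dependent memory-regret trade-off for single-pass streaming stochastic multi-armed bandits.
\newblock arXiv:2503.02428.

\end{thebibliography}

\appendix
\section{Regret Minimization with Sharper Dependence on $n$ and $m$}
\label{appendix:sharp}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that the same inequalities also give the later single-pass bounds.

\begin{thm}
\label{thm:sharp}
Let $1\le m<n\le T$ and $k=n-m$. Consider any single-pass algorithm that stores at most $m$ arms.
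\begin{enumerate}
\item[(a)] On some instance, $\E[R(T)]\ge\frac{1}{30}\,k\,(T/n)^{2/3}$.
\item[(b)] On some instance under random-order arrival, $\E[R(T)]\ge\frac1{30}\,k^{4/3}\,T^{2/3}/n$.
\end{enumerate}
\end{thm}

\begin{proof}
We keep the notation of Section~\ref{section:regret}. Observation~\ref{obs:unread} and Inequalities \eqref{eq:count} and \eqref{eq:key} hold for all $\epsilon\in(0,1/2]$ and all integers $0\le L\le T/2$. Inequality \eqref{eq:final} holds for all $\epsilon\in(0,1/2]$.

(a) Take $\epsilon=\frac12(n/T)^{1/3}$ and $L=\lfloor k\epsilon T/n\rfloor$. Let $\rho^*\ge\rho$ be the largest expected regret among the $2n$ instances. If the last arm has been read, then $U$ is empty. So \eqref{eq:count} implies $k\le k\,\mathbf 1\{n\in U\}+|D|$. Take $\E_0$, and use Observation~\ref{obs:unread} for $j=n$ together with \eqref{eq:key}:
\[
k\;\le\;\frac{2k\rho^*}{L+1}+\frac{8n\rho^*}{\epsilon T}+2\epsilon^2L\;\le\;\frac{10\,n\rho^*}{\epsilon T}+\frac k4 .
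\]
Hence $\rho^*\ge\frac{3}{40}\,k\epsilon T/n=\frac3{80}\,k\,(T/n)^{2/3}$.

(b) Take $\epsilon=\frac12(k/T)^{1/3}$ in \eqref{eq:final}. The last term there equals $k/4$, so $\rho\ge\frac{3}{40}\,k\epsilon T/n=\frac3{80}\,k^{4/3}T^{2/3}/n$.
\end{proof}

Part (a) is the single-pass rate of \citet{HE2024}. As $k/n\ge1/(2m)$, it is at least $n^{1/3}T^{2/3}/(60m)$, which implies the bound of \citet{MAITI2021} for $T\ge n$. For $m\le n/2$, part (b) is $\Omega(n^{1/3}T^{2/3})$, the random-order bound of \citet{WANG2023}.

\end{document}
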